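# THE PRICE OF ORACLE-LEVEL RISK IN HEAVY-TAILED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The total payoff of a bandit policy varies between runs because rewards are noisy and because learning is random. An oracle that knows the best arm faces only the first source of risk. We determine how much expected regret is needed to keep the second within the same order. We consider $K$ arms with means in $[0,1]$, a known horizon $T$, a known bound $v$ on the centered $(1+\varepsilon)$-th moment, and regret budgets below a fixed fraction of $T$. The necessary and sufficient budget is, up to constants, $(\log K)^{\varepsilon/(1+\varepsilon)}$ times the minimax regret. At this budget we construct a policy whose payoff has centered $(1+\varepsilon)$-th moment $O(vT)$, the oracle's worst-case order, for any number of arms. Every policy with minimax-order regret is worse by a factor of at least order $K^\varepsilon$. We also determine the smallest worst-case variance of pseudo-regret at larger budgets. The bounds match up to universal constants for all $K$ when $\varepsilon=1$. For fixed $\varepsilon<1$ they match up to polylogarithmic factors in $K$, once the budget exceeds the minimax regret by such a factor.

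## 1 INTRODUCTION

A fund that allocates among many strategies plans around its expected profit and holds capital against falling short of it. Part of this risk comes from the market and would remain if the best strategy were known. The rest comes from learning: one run finds the best strategy early, while another overlooks it. The second part can grow with the number of candidates even though the market noise does not.

Regret-tail results bound the chance that pseudo-regret exceeds a large threshold (Simchi-Levi et al., 2025; Lee & Oh, 2026). For heavy-tailed rewards, Anonymous (2027) finds the optimal tail exponent under an expected-regret budget and shows that even an oracle suffers polynomial payoff tails. The matching bounds there concern thresholds above the budget. They allow a policy to fluctuate by its entire budget, which exceeds the oracle's noise by a power of $K$. We therefore ask:

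*How much expected regret is needed for a learner's payoff to be as predictable as an oracle's, regardless of the number of arms?*

The answer is a factor $(\log K)^{\varepsilon/(1+\varepsilon)}$ over the minimax regret. With unit variance and $T\gg K\log K$, regret $O(\sqrt{KT})$ forces a worst-case payoff standard deviation $\Omega(\sqrt{KT})$, whereas regret $O(\sqrt{KT\log K})$ permits $O(\sqrt T)$. A logarithmic increase in the budget removes a polynomial factor from the risk. All results assume a known horizon and known moment parameters, and the converses assume a budget below a fixed fraction of $T$.

**The threshold for oracle-level risk.** We prove that this factor is necessary (Section 4) and sufficient (Section 5) for every $\varepsilon\in(0,1]$. The same policy retains the optimal far-tail exponent of Anonymous (2027).

**A concentration inequality for regret.** We introduce Temperature-Averaged Robust Allocation (TARA). Outside a rare event, its pseudo-regret is sub-Gaussian around an instance-dependent center (Section 6). When $\varepsilon=1$, the variance proxy is $O(vT)$ for every $K$.

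**The frontier beyond the threshold.** For $\varepsilon=1$ we determine the optimal variance of pseudo-regret jointly in $K$, $T$ and the budget. For $\varepsilon<1$ we determine it up to polylogarithmic factors in $K$, at budgets a polylogarithmic factor above the minimax scale. For fixed $K$ we also determine the optimal distance from the median to every quantile of level at least $99\%$ (Section 7).

## 2 Related Work

Earlier work controls either large values of the regret or the variability of individual pull counts. Our question concerns the fluctuation of regret and payoff around their own means, uniformly over instances.

**Regret-distribution frontiers.** Audibert et al. (2009) and Fan & Glynn (2025) show that efficient policies can have heavy regret tails. Simchi-Levi et al. (2025) and Lee & Oh (2026) obtain optimal expectation–tail trade-offs for light-tailed rewards. Anonymous (2027), the closest work and the source of our model, treats finite moments. Its experiments report median-centered quantiles, for which Corollary 2 supplies the minimax theory. Fan & Glynn (2022) prove central limit theorems for regret on fixed instances. To our knowledge, a worst-case fluctuation bound free of $K$ at near-minimax regret is new even for Gaussian rewards.

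**Stability and mean–variance criteria.** Praharaj & Khamaru (2025) show that common minimax policies have unstable pull counts. Chen & Lu (2026) establish a trade-off between regret and the standard deviation of pull counts, studied further by Wang et al. (2026). That criterion does not weight pulls by gaps. Our converse uses Chen and Lu's idea of following a pull count through neighboring instances. Risk-averse bandits (Sani et al., 2012; Vakili & Zhao, 2015) put a risk measure into the objective. We keep the usual benchmark and constrain the risk that learning adds.

**Tools.** Truncated means and rare-spike instances are standard in heavy-tailed bandits (Bubeck et al., 2013). Our allocation combines inverse-gap weights (Abe & Long, 1999) with implicit polynomial normalization (Audibert & Bubeck, 2009). The early accuracy radius, proportional to the inverse sample size, follows Simchi-Levi et al. (2025) and Anonymous (2027). Integration by parts against a smooth window is familiar from the van Trees inequality (Gill & Levit, 1995); here it gives an upper bound.

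## 3 Problem Formulation and Risk Objectives

Let $T\ge K\ge2$. In round $t$, a possibly randomized policy pulls arm $A_t$ and observes a fresh reward $Y_t\sim\nu_{A_t}$. Write $\mu_i$ for the means, $\mu^\star$ for their maximum, $\Delta_i=\mu^\star-\mu_i$ for the gaps, and $N_i$ for the final pull counts.

**Assumption 1** (Finite moments). *The parameters $\varepsilon\in(0,1]$ and $v\ge1$ are known. The instance lies in the class $\mathcal H_K(v,\varepsilon)$ defined by $\mu_i\in[0,1]$ and $\mathbb E_{\nu_i}|Y-\mu_i|^{1+\varepsilon}\le v$ for all $i$.*

Put $p=1+\varepsilon$ and $q=p/\varepsilon\ge2$. Suprema over $\nu$ range over $\mathcal H_K(v,\varepsilon)$. Unless stated otherwise, constants $c,C>0$ depend only on $\varepsilon$ and may change between occurrences.

Define the pseudo-regret, payoff and noise by
$$\mathsf{Reg}_T=\sum_i\Delta_iN_i,\qquad S_T=\sum_tY_t,\qquad M_T=\sum_t(Y_t-\mu_{A_t}).$$
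Then
$$S_T-\mathbb ES_T=M_T-(\mathsf{Reg}_T-\mathbb E\,\mathsf{Reg}_T),\qquad \mathbb E|M_T|^p\le2vT. \tag{1}$$
The inequality is the martingale bound of von Bahr & Esseen (1965).

A policy has **oracle-level risk with constant $\Gamma$** if
$$\sup_\nu\mathbb P_\nu(S_T\le\mathbb E_\nu S_T-x)\le\Gamma\,\frac{vT}{x^{p}}\qquad\text{for all }x>0.$$
The oracle satisfies this with $\Gamma=2$. Its order cannot be improved for $x\ge C(vT)^{1/p}$ (Anonymous, 2027, Theorem 1). We seek $\Gamma$ independent of $K$ and $T$.

A policy has **budget $B$** if $\sup_\nu\mathbb E_\nu\mathsf{Reg}_T\le B$. The minimax scale is $R_T^\star=(vT)^{1/p}K^{1/q}\ge K$. Set
$$\rho=B/R_T^\star,\qquad I=\rho^q,\qquad \sigma_B=B/\sqrt{KI}.$$
The number $I$ measures the information in $T/K$ pulls about a gap of size $B/T$. Direct substitution gives
$$KI=\frac{T(B/T)^q}{v^{1/\varepsilon}},\qquad \sigma_B^2=Tv^{1/\varepsilon}\Big(\frac TB\Big)^{q-2}=(vT)^{2/p}(KI)^{-(q-2)/q}. \tag{2}$$

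Let $Q_a$ denote the lower $a$-quantile. With infima over policies of budget $B$, the two fluctuation frontiers are
$$V(B)=\inf\sup_\nu\operatorname{Var}_\nu(\mathsf{Reg}_T),\qquad W(B,\delta)=\inf\sup_\nu\big[Q_{1-\delta}(\mathsf{Reg}_T)-Q_{1/2}(\mathsf{Reg}_T)\big].$$
Finally, let $\Lambda(x)=\log(e+x)$ if $\varepsilon=1$, and $\Lambda(x)=1$ if $\varepsilon<1$.

## 4 Unavoidable Risk at the Minimax Budget

A policy with a small budget can miss the only profitable arm. Its payoff then falls below expectation by the whole budget.

**Theorem 1** (Excess risk at small budgets). *Let $R_T^\star\le B\le cT$. For every policy with budget $B$, some instance satisfies*
$$\mathbb P_\nu(S_T\le\mathbb E_\nu S_T-B)\ge e^{-CI}.$$
*Oracle-level risk with constant $\Gamma$ therefore requires $\Gamma\ge K^\varepsilon e^{-CI}$.*

Appendix A gives the proof. At bounded $\rho$, the constant $\Gamma$ is at least of order $K^\varepsilon$. Keeping it bounded as $K$ grows requires $\rho\gtrsim(\log K)^{1/q}$.

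## 5 The Budget–Fluctuation Frontier

Our main result is that this necessary budget is sufficient.

**Theorem 2** (Oracle-level risk). *Let $CR_T^\star(\log K)^{\varepsilon/(1+\varepsilon)}\le B\le T$. There is a policy with budget $B$ such that, on every instance,*
$$\mathbb E_\nu|S_T-\mathbb E_\nu S_T|^{1+\varepsilon}\le CvT,$$
*and*
$$\mathbb P_\nu(\mathsf{Reg}_T>x)\le\exp\Big\{-c\rho\,(x/R_T^\star)^{1/\varepsilon}\Big\}\qquad\text{for all }x\ge B.$$

By Markov's inequality, the first bound gives oracle-level risk with $\Gamma=C$. The second has the exponent that Anonymous (2027) proves optimal for $CB\le x\le cT$.

A larger budget reduces the fluctuation due to learning further.

**Theorem 3** (Variance frontier). *Let $B\le cT$.*

*(a) If $\varepsilon=1$ and $B\ge C\sqrt{vKT\log K}$, then, with universal constants,*
$$V(B)\asymp\frac{vT}{\log^2\big(B/\sqrt{vKT\log K}\big)}.$$

*(b) If $\varepsilon<1$ and $I\ge C\log^{14q+1}(eK)$, then*
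$$c\sigma_B^2\le V(B)\le C\sigma_B^2\log^{14(q-2)}(eK),\qquad \sigma_B^2=Tv^{1/\varepsilon}(T/B)^{(1-\varepsilon)/\varepsilon}.$$

The upper bounds are proved in Appendix B. The lower bounds are cases of the next theorem.

**Theorem 4** (Converse for fluctuations). *Let $R_T^\star\le B\le cT$, $\delta\le0.01$ and $L=\log(1/\delta)$. Then*

*(a) $W(B,\delta)\ge c\sigma_B\sqrt L/\Lambda(I/L)$ if $L\le5I$;*

*(b) $W(B,\delta)\ge c\min\{T,B(L/I)^\varepsilon\}$ if $L\ge CI$;*

*(c) $V(B)\ge cB^2e^{-CI}+c\sigma_B^2/\Lambda(I/\log K)^2$.*

**Proof intuition.** As one arm's advantage grows from zero to a multiple of $B/T$, the policy must move a constant fraction of its pulls to that arm. Concentrated regret limits how far the median count can move between statistically close instances. The sum of these limits along a chain is logarithmic when $\varepsilon=1$ and is dominated by the largest gaps when $\varepsilon<1$. Appendix C gives the details.

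## 6 Temperature-Averaged Robust Allocation

TARA makes its final counts a smooth function of independent estimates. It must control the sensitivity of regret to all these estimates at once. It must also collect them without pulling any arm beyond its final count.

Fix integers $\gamma\ge3+8q$ and $J\ge1$, and set
$$b=\frac{B}{10T},\qquad\alpha=\frac4{\gamma-3}\le\frac1{2q},\qquad\kappa=10^{-12}\gamma^{-14}e^{-8J},\qquad r(y)=\kappa b\,(y^{-1}+y^{-\alpha}).$$
Counts are measured in units of $T/K$, and $r(y)$ is the target accuracy at count $y$.

**Allocation at one temperature.** Let $f(z)=z^{-1}+z^{-\gamma}$. For a time fraction $s\in(0,1]$, a log inverse temperature $\beta\in[0,J]$ and estimates $m\in\mathbb R^K$, define
$$X_i(s,\beta,m)=f(z_i),\qquad z_i=\lambda-e^\beta m_i/b.$$
Here $\lambda$ is the unique number for which all $z_i>0$ and $\sum_iX_i=sK$.

**Averaging over temperatures.** Let $w(u)=30u^2(J-u)^2/J^5$, a probability density on $[0,J]$. Divide $[0,J]$ into cells of length $1/(2\gamma)$, and let $u^+$ be the right endpoint of the cell containing $u$. Define
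$$\beta_s(u)=su+(1-s)u^+,\qquad \bar X(s,m)=\int_0^Jw(u)\,X(s,\beta_s(u),m)\,du.$$

The average is what removes the dependence on $K$. The Jacobian of $X$ in $m$ is symmetric, so the leading sensitivity of regret to the estimates is $\partial_\beta X$. This derivative can be large where one arm abruptly gains mass. At $s=1$ we have $\beta_1(u)=u$, and integration by parts moves the derivative onto $w$. The cells ensure that counts only increase with $s$.

**Robust estimation.** Put $\ell_k=2^{k+2}K/T$ and $r_k=r(\ell_k)$, for $k$ from $-1$ to the first index with $\ell_k\ge K$. For $k\ge0$, set
$$h_k=(16v/r_k)^{1/\varepsilon},\qquad\tau_k^2=r_kh_k/2^k.$$
Block $k$ of arm $i$ consists of $2^k$ fresh rewards. Its raw estimate is their average after clipping to $[-h_k,h_k]$, plus $5\tau_kG_{ik}$, where the $G_{ik}$ are independent standard normals.

Set $\xi_{i,-1}=1/2$. Let $\xi_{ik}$ be the raw estimate projected onto $[\xi_{i,k-1}-3r_k,\ \xi_{i,k-1}+3r_k]$. On $[\ell_{k-1},\ell_k]$ define the estimate curve
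$$m_i(y)=\xi_{i,k-1}+\chi(y/\ell_{k-1}-1)(\xi_{ik}-\xi_{i,k-1}),\qquad\chi(x)=3x^2-2x^3,$$
and extend it by constants at both ends. The curves are continuously differentiable and satisfy
$$y\,|m_i'(y)|\le9r(y). \tag{3}$$
Write $\mathbf m(y)=(m_i(y_i))_i$.

**Proposition 1** (Monotone allocation path). *For continuously differentiable curves satisfying (3), the equation*
$$y=\bar X(s,\mathbf m(y)) \tag{4}$$
*has a unique solution $y(s)$ for each $s\in(0,1]$. Every coordinate is continuous and increasing in $s$, and tends to zero as $s\downarrow0$.*

---

**Algorithm 1** TARA$(B,\gamma,J)$

1. Set $k_i=-1$ for every arm.
2. Form each curve from the blocks drawn so far, holding it constant beyond $\ell_{k_i}$. Let $y(s)$ be the resulting path.
3. If some $y_i(s)$ reaches $\ell_{k_i}$ at an $s<1$, choose an arm that does so first. Draw its block $k_i+1$, increase $k_i$ by one, and return to step 2.
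4. Round $Ty(1)/K$ to integers $N_i$ as follows. While two coordinates are fractional, transfer mass between them in one of the two directions until one becomes an integer. Choose the direction at random so that the transfer has mean zero.
5. Pull each arm until its total count is $N_i$.

---

Step 4 is the pivotal method of Deville & Tillé (1998). Appendix B.2 proves Proposition 1 and shows that step 5 is always feasible.

**Theorem 5** (Concentration of pseudo-regret). *Let $B\le T$, and define*
$$I_\kappa=\kappa^qI,\qquad\Sigma=\frac{\sigma_B}{J}\Big(\frac{K^\alpha}{\kappa}\Big)^{(q-2)/2}.$$
*If $I_\kappa\ge C\log(K/\kappa)$, then TARA has budget $B$. For every instance there is a number $F_\nu$ such that*

*(a) $\mathbb P_\nu(\mathsf{Reg}_T>x)\le\exp\{-cI_\kappa(x/B)^{1/\varepsilon}\}$ for $x\ge B$;*

*(b) $\mathbb P_\nu(|\mathsf{Reg}_T-F_\nu|>x)\le4e^{-cx^2/\Sigma^2}+e^{-cI_\kappa}$ for $x>0$;*

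*(c) $\operatorname{Var}_\nu(\mathsf{Reg}_T)\le C\Sigma^2$.*

## 7 Consequences for Volatility and Quantiles

**Payoff volatility.** Identical arms of variance $v$ give every policy a payoff standard deviation of $\sqrt{vT}$. This floor can be approached, including its leading constant.

**Corollary 1** (Volatility transition). *Let $\varepsilon=1$ and $R_T^\star\le B\le cT$. The smallest worst-case standard deviation of $S_T$ under budget $B$ is $(1+o(1))\sqrt{vT}$ if $\rho/\sqrt{\log K}\to\infty$. It is at least $K^{1/2-o(1)}\sqrt{vT}$ if $\rho/\sqrt{\log K}\to0$.*

**Median-centered quantiles.** For fixed $K$, the bounds describe both the center and the far tail.

**Corollary 2** (Excess-quantile frontier). *Let constants depend on $(\varepsilon,K)$. For $CR_T^\star\le B\le cT$, $\delta\le0.01$ and $L=\log(1/\delta)$,*
$$W(B,\delta)\asymp\begin{cases}B\sqrt{L/I}\,/\,\Lambda(I/L),&L\le I,\\[2pt] \min\{T,\ B(L/I)^\varepsilon\},&L\ge I.\end{cases}$$
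*For $\varepsilon<1$, one policy attains this order for all such $\delta$.*

The quantile bound of Anonymous (2027) adds a term of order $B(L/I)^\varepsilon$ to a baseline common to all instances. When $L\ll I$, this term does not describe the spread around an instance's own median. The optimal spread is larger for $\varepsilon>1/2$ and smaller for $\varepsilon<1/2$. Both corollaries are proved in Appendix D.

## 8 Conclusion and Limitations

A budget of order $R_T^\star(\log K)^{\varepsilon/(1+\varepsilon)}$, when below a fixed fraction of $T$, is necessary and sufficient for oracle-level payoff risk. This protection is compatible with the optimal far tail of pseudo-regret.

The comparison with the oracle is a worst-case comparison over the moment class. Below the threshold we prove only lower bounds. For $\varepsilon<1$, a polylogarithmic gap in $K$ remains in the variance frontier, although it does not affect the threshold. TARA needs $(T,v,\varepsilon)$, and its constants are too conservative for practical use.

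## REFERENCES

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Anonymous. The price of tail safety in heavy-tailed bandits. Submitted to *ICLR*, 2027.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19), 2009.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85(1), 1998.

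L. Fan and P. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

L. Fan and P. Glynn. The fragility of optimized bandit algorithms. *Operations Research*, 73(6), 2025.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

H. Lee and M. Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. *COLT*, 2026.

S. Praharaj and K. Khamaru. On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750, 2025.

A. Sani, A. Lazaric, and R. Munos. Risk-aversion in multi-armed bandits. *NeurIPS*, 2012.

D. Simchi-Levi, Z. Zheng, and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341v2, 2025.

S. Vakili and Q. Zhao. Mean-variance and value at risk in multi-armed bandit problems. *Allerton Conference*, 2015.

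B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1), 1965.

F.-Y. Wang and J. Wang. Functional inequalities for convolution probability measures. *Annales de l'IHP, Probabilités et Statistiques*, 52(2), 2016.

K. Wang, Y. Ye, and H. Zhong. Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.

## A Rare Spikes and Excess Risk

For $\theta\in(0,1/2]$, let $P_\theta$ pay zero with probability $1-\theta$. Otherwise it pays $h_\theta e^{G-1/2}$, where $G$ is standard normal and $h_\theta=(v/(12\theta))^{1/p}$. Its raw $p$th moment is at most $ev/12$, so its centered moment is at most $4ev/12<v$. Its mean is
$$\Delta(\theta)=(v/12)^{1/p}\theta^{1/q}.$$
Every mean in $(0,c]$ is attained by some $\theta\le1/2$. By (2),
$$\Delta(\theta)=xB/T\quad\Longrightarrow\quad T\theta=12^{1/\varepsilon}x^qKI. \tag{A.1}$$

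Fix a policy, and let $\mathbb P_0$ be its law when all arms pay zero. Choose an arm $i$ with $\mathbb E_0N_i\le T/K$. Let $\mathbb P_\theta$ be the law when this arm is replaced by $P_\theta$.

*Proof of Theorem 1.* Choose $\theta$ with $\Delta(\theta)=2B/T$. The budget gives $\mathbb E_\theta S_T\ge B$. By Jensen's inequality and (A.1),
$$\mathbb P_\theta(S_T=0)=\mathbb E_0(1-\theta)^{N_i}\ge e^{-2T\theta/K}\ge e^{-CI}.$$
This proves the first claim. The second follows from $B^p/(vT)=(KI)^\varepsilon\ge K^\varepsilon$. □

## B Proofs of the Upper Bounds

### B.1 The allocation map

Write
$$d_i=|f'(z_i)|,\qquad a_i=e^\beta d_i/b,\qquad\pi_i=d_i\Big/\sum_jd_j.$$
Differentiating the constraint $\sum_if(z_i)=sK$ gives
$$\partial_sX_i=K\pi_i,\qquad\partial_\beta z_i=z_i-\sum_j\pi_jz_j,\qquad\partial_\beta X_i=-z_id_i+\pi_i\sum_jz_jd_j.$$
Since $X_i\le z_id_i\le\gamma X_i$,
$$-\gamma X_i+sK\pi_i\le\partial_\beta X_i\le\gamma sK\pi_i. \tag{B.1}$$
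The Jacobian $H=\partial_mX$ acts by
$$(H\zeta)_i=a_i\Big(\zeta_i-\sum_j\pi_j\zeta_j\Big)=a_i\zeta_i-\pi_i\sum_ja_j\zeta_j. \tag{B.2}$$
It is symmetric. Also $Hm=\partial_\beta X$, because $X$ depends on $(\beta,m)$ only through $e^\beta m$.

Below, these quantities are evaluated at $\beta=\beta_s(u)$, and a bar denotes integration against $w(u)\,du$. Put $\eta=1/(100\gamma J)$.

**Lemma 1** (The average controls every temperature). *For all $s,m,u,i$, with $y=\bar X_i(s,m)$,*
$$a_i\,r(y)\le\eta y/9,\qquad2r(y)\le be^{-J}z_i+b.$$

*Proof.* Arms with $z_j\ge4/s$ have $X_j\le s/2$. The remaining arms therefore carry mass at least $sK/2$, and each has $d_j\ge X_j/z_j\ge sX_j/4$. Hence $\sum_jd_j\ge s^2K/8$ and $\sum_j\pi_jz_j\le8\gamma/s$. Within a cell, $\beta_s$ has slope $s$, so
$$|dz_i/du|\le z_i+8\gamma.$$

Let $z=z_i(u)$ and $l=\min(1,z)/(18\gamma^2)$. The cell of $u$ contains an interval of length $l$ that includes $u$. On this interval,
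$$z_i\le z+2l(z+8\gamma)\le z(1+1/\gamma),$$
so $X_i\ge f(z)/e$.

Every interval of length $l$ has $w$-mass at least $(l/J)^3$. Indeed, the mass is smallest at an endpoint, where it equals $10t^3-15t^4+6t^5\ge t^3$ with $t=l/J$. Consequently
$$y\ge\omega\min(1,z)^3f(z),\qquad\omega=e^{-1}(18\gamma^2J)^{-3}.$$

If $z\ge1$, then $y/\omega\ge1/z$ and $d_i\le2\gamma z^{-2}$. If $z<1$, then $y/\omega\ge z^{3-\gamma}\ge1$ and $d_i\le2\gamma z^{-\gamma-1}$. Since $(\gamma-3)(1+\alpha)=\gamma+1$, both cases give
$$d_i\le2\gamma\omega^{-2}\min(y^2,y^{1+\alpha}).$$
Thus $a_ir(y)\le4\gamma\omega^{-2}e^J\kappa y\le y/(900\gamma J)$, which is the first claim.

Both cases also give $1/y\le z/\omega$. The second claim follows from $2r(y)\le2\kappa b(2/y+1)$ and $4\kappa/\omega\le e^{-J}$. □

### B.2 The path and its implementation

*Proof of Proposition 1.* At $y=\bar X(s,m)$, let $D$ be the diagonal matrix with entries $D_i=m_i'(y_i)$. Lemma 1 and (3) give
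$$a_i|D_i|\le\eta\qquad\text{for every }u\text{ and }i. \tag{B.3}$$
The two forms of (B.2) then give
$$\|D\bar H\|_{\infty\to\infty}\le2\eta,\qquad\|\bar HD\|_{1\to1}\le2\eta.$$
The map $m\mapsto\mathbf m(\bar X(s,m))$ has derivative $D\bar H$, so it is a contraction of $\mathbb R^K$. Its unique fixed point gives the unique solution of (4). By the implicit function theorem, the solution is continuously differentiable in $s$.

Since $\partial_s\beta_s=u-u^+\in[-1/(2\gamma),0]$, inequality (B.1) gives $\partial_s\bar X_i\ge K\bar\pi_i/2$. These derivatives sum to $K$. Differentiating (4) yields $\dot y=\partial_s\bar X+\bar HD\dot y$, and hence $\|\dot y\|_1\le2K$. By (B.2) and (B.3),
$$(1-\bar a_iD_i)\dot y_i\ge K\bar\pi_i/2-\eta\bar\pi_i\|\dot y\|_1>0.$$
Thus each coordinate increases. Finally, $\sum_iy_i(s)=sK\to0$ as $s\downarrow0$. □

**Feasibility.** For the analysis, draw every block in advance, and call the resulting curves and path *complete*. Until it first reaches one of the levels $\ell_{k_i}$, the path in step 2 also solves (4) for the complete curves. By uniqueness, the two paths agree up to that time.

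When block $k$ of arm $i$ is drawn, the complete path has therefore reached $\ell_{k-1}$. Monotonicity gives $Ty_i(1)/K\ge2^{k+1}$, while blocks $0,\dots,k$ use $2^{k+1}-1$ pulls. At termination the two paths agree at $s=1$. Rounding keeps each coordinate between its floor and ceiling, so no arm has exceeded $N_i$.

It follows that
$$\mathsf{Reg}_T=F(\xi)+E,\qquad F(\xi)=\frac TK\sum_i\Delta_iy_i(1), \tag{B.4}$$
where $y$ is the complete path and $E$ is the rounding error. Given $\xi$, this error is a sum of at most $K$ martingale differences bounded by one. Azuma's inequality gives the last of the bounds
$$|E|\le K,\qquad\mathbb EE^2\le K,\qquad\mathbb P(|E|>x)\le2e^{-x^2/(2K)}. \tag{B.5}$$

### B.3 Block estimates

From now on, assume the hypotheses of Theorem 5 with a sufficiently large constant. Then $\kappa B=I_\kappa^{1/q}R_T^\star\ge10K$. Hence $K\le Tb$ and $r_{-1}\ge1/2\ge|\xi_{i,-1}-\mu_i|$. Note also that $r_k\le r_{k-1}\le2r_k$.

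Every reward has $\mathbb E|Y|^p\le4v$. Clipping at $h_k$ produces bias at most $r_k/4$ and second moment at most $r_kh_k/4$. Let $Z_{ik}$ be the centered clipped average. Bernstein's inequality gives
$$\mathbb P(|Z_{ik}|>x)\le2e^{-x^2/\tau_k^2},\qquad0\le x\le r_k/4. \tag{B.6}$$

Call a block *accurate* if $|Z_{ik}|\le r_k/4$ and $|5\tau_kG_{ik}|\le r_k/2$. Its raw estimate is then within $r_k$ of $\mu_i$. If blocks $0,\dots,k$ of an arm are accurate, the projection changes none of their estimates.

A block is inaccurate with probability at most $4e^{-U_k/200}$, where $U_k=r_k^2/\tau_k^2$. By (2),
$$U_k=cI_\kappa\,\ell_k(\ell_k^{-1}+\ell_k^{-\alpha})^q\ge cI_\kappa\max(\ell_k^{-1/\varepsilon},\ell_k^{1/2}).$$
Sum over arms and dyadic levels, absorbing the factor $K$ by the assumption on $I_\kappa$. For $t\in(0,1]$,
$$\mathbb P(\text{some block with }\ell_k\le t\text{ is inaccurate})\le e^{-cI_\kappa t^{-1/\varepsilon}}, \tag{B.7}$$
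$$\mathbb P(\text{some block is inaccurate})\le e^{-cI_\kappa}. \tag{B.8}$$
Finally, $\ell_k<2K$ implies $r_k\ge\kappa b(2K)^{-\alpha}$. Therefore
$$\ell_k\tau_k^2=\frac{4K}{T}(16v)^{1/\varepsilon}r_k^{2-q}\le C\frac{KJ^2\Sigma^2}{T^2}. \tag{B.9}$$

### B.4 Regret under accurate estimates

**Lemma 2** (Regret bound). *Let $t\in(0,1]$. If $|\xi_{ik}-\mu_i|\le r_k$ for every $i$ and every $k$ with $\ell_k\le t$, then $F(\xi)\le8Tb/t$.*

*Proof.* Let $k_0$ be the last index with $\ell_{k_0}\le t$, or $-1$ if there is none. For $y\le\ell_{k_0}$, interpolation gives $|m_i(y)-\mu_i|\le2r(y)$. For larger $y$, the projections bound the error by
$$r_{k_0}+3\sum_{k>k_0}r_k\le5\sum_{k>k_0}r_k\le5\kappa b(2+\gamma)/t\le b/t.$$

Let $\widehat m=\mathbf m(y(1))$ and fix $u$. Lemma 1 gives $|\widehat m_i-\mu_i|\le be^{-u}z_i+2b/t$ for every arm. For an optimal arm $\star$, we have $\widehat m_\star-\widehat m_i=be^{-u}(z_i-z_\star)$. Adding the two error bounds gives
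$$\Delta_i\le2bz_i+4b/t.$$
Since $K^{-1}\sum_iz_i^{-\gamma}\le1$, Jensen's inequality yields
$$\frac1K\sum_iX_iz_i=1+\frac1K\sum_iz_i^{1-\gamma}\le2.$$
Thus $(T/K)\sum_i\Delta_iX_i\le8Tb/t$. Average over $u$. □

### B.5 A gradient bound

Let $\mathcal B=\prod_{i,\,k\ge0}[\mu_i-r_k,\mu_i+r_k]$. Every array in $\mathcal B$ gives curves satisfying (3). By the implicit function theorem, $F$ is continuously differentiable on this box.

**Lemma 3** (Sensitivity of regret). *On $\mathcal B$,*
$$\sum_{i,k}\tau_k^2\Big(\frac{\partial F}{\partial\xi_{ik}}\Big)^2\le C\Sigma^2.$$

*Proof.* Work at $s=1$, and put $y=y(1)$ and $\widehat m=\mathbf m(y)$. Write $m_i(y_i)=\sum_k\chi_k(y_i)\xi_{ik}$. The weights $\chi_k(y_i)$ are nonnegative, sum to one, and vanish unless $y_i\le2\ell_k$.

Differentiating (4) gives
$$dy=(\mathrm{Id}-\bar HD)^{-1}\bar H\,e,\qquad e_i=\sum_k\chi_k(y_i)\,d\xi_{ik}.$$
The matrix here equals $\sum_{n\ge0}(\bar HD)^n\bar H$, so it is symmetric. Since $F=T\mu^\star-(T/K)\langle\mu,y\rangle$,
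$$\frac{\partial F}{\partial\xi_{ik}}=-\frac TKg_i\chi_k(y_i),\qquad g=(\mathrm{Id}-\bar HD)^{-1}\bar H\mu. \tag{B.10}$$
Decompose $g$ as
$$g=\psi+\bar H\zeta,\qquad\psi=\bar H\widehat m,\qquad\zeta=\mu-\widehat m+Dg.$$

*The leading term.* We have $H\widehat m=\partial_\beta X$ and $\beta_1(u)=u$, and $w$ vanishes at both endpoints. Hence
$$\psi_i=\int w\,\partial_uX_i\,du=-\int w'X_i\,du.$$
Cauchy–Schwarz gives $\psi_i^2\le y_i\int(w'^2/w)X_i\,du$. Since $\sum_iX_i=K$,
$$\sum_i\frac{\psi_i^2}{y_i}\le K\int\frac{w'^2}{w}\,du=\frac{40K}{J^2}. \tag{B.11}$$
A second use of Cauchy–Schwarz gives $\|\psi\|_1\le7K$.

*The remainder.* On $\mathcal B$ we have $|\widehat m_j-\mu_j|\le2r(y_j)$. Lemma 1 and (B.3) give $a_j|\zeta_j|\le\eta(y_j+|g_j|)$ for every $u$. By (B.2),
$$|g_i|\le|\psi_i|+\eta(y_i+|g_i|)+\eta\bar\pi_i(K+\|g\|_1).$$
Summing over $i$ yields $\|g\|_1\le8K$. Averaging the left inequality of (B.1) yields $K\bar\pi_i\le\psi_i+\gamma y_i$. Substituting both bounds gives
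$$|g_i|\le2|\psi_i|+y_i/J.$$
By (B.11), $\sum_ig_i^2/y_i\le322K/J^2$. Combining this with (B.9) and (B.10),
$$\sum_{i,k}\tau_k^2\Big(\frac{\partial F}{\partial\xi_{ik}}\Big)^2\le\frac{2T^2}{K^2}\Big(\max_k\ell_k\tau_k^2\Big)\sum_i\frac{g_i^2}{y_i}\le C\Sigma^2.\qquad\square$$

### B.6 Concentration

The added Gaussian noise turns Lemma 3 into a concentration bound. Functional inequalities for such convolutions are known (Wang & Wang, 2016). We prove the form needed here.

**Lemma 4** (Gaussian smoothing). *Suppose $\mathbb Ee^{8Z^2}\le2$, and let $G$ be an independent standard normal. Then $Z+G$ has the law of $\Theta(G)$ for a function $\Theta$ with a universal Lipschitz constant.*

*Proof.* Let $\phi$ and $\bar\Phi$ be the normal density and survival function. The density of $Z+G$ is $\varrho=\phi e^{\Psi}$, where $\Psi(x)=\log\mathbb Ee^{xZ-Z^2/2}$ is convex. Jensen's inequality and $xZ\le x^2/32+8Z^2$ give
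$$-|x|-1\le\Psi(x)\le x^2/32+1.$$
For $x\ge1$, it follows that $\Psi'(x)\le(\Psi(2x)-\Psi(x))/x\le x/8+3$. Since $\Psi'$ is increasing, $(\log\varrho)'(x)\le4-x/2$ for all $x\ge0$.

Let $R(x)=\mathbb P(Z+G>x)$. For $x\ge0$,
$$\frac{R(x)}{\varrho(x)}\le\int_0^\infty e^{4t-xt/2-t^2/4}\,dt\le\frac C{1+x}.$$
Also $R(x)\ge\mathbb P(Z\ge-1)\bar\Phi(x+1)\ge\bar\Phi(x+2)$, because $\mathbb EZ^2\le1/8$. Thus $\Xi=\bar\Phi^{-1}\circ R$ satisfies $\Xi(x)\le x+2$. The ratio $\bar\Phi/\phi$ is decreasing and is at least $1/(x+3)$ at $x+2$. Therefore
$$\Xi'(x)=\frac{\varrho(x)}{R(x)}\cdot\frac{\bar\Phi(\Xi(x))}{\phi(\Xi(x))}\ge c.$$
Applying the argument to $-Z$ covers $x\le0$. Take $\Theta=\Xi^{-1}$. □

*Proof of Theorem 5.* For $x\ge0.9B$, take $t=0.9B/x$. If all blocks with $\ell_k\le t$ are accurate, Lemma 2 and (B.5) give $\mathsf{Reg}_T\le9Tb/t=x$. Thus (B.7) proves (a), in fact for all $x\ge0.9B$. Integrating gives $\mathbb E\,\mathsf{Reg}_T\le B$ and $\mathbb E\,\mathsf{Reg}_T^4\le CB^4$, since $I_\kappa$ is sufficiently large.

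Define an auxiliary array $\xi'\in\mathcal B$. In each raw estimate, replace $Z_{ik}$ by $Z'_{ik}=Z_{ik}\mathbf 1\{|Z_{ik}|\le r_k/4\}$, and project the result onto $[\mu_i-r_k,\mu_i+r_k]$. The entries of $\xi'$ are independent, and $\xi'=\xi$ when all blocks are accurate.

The bound (B.6) holds for $Z'_{ik}$ at every $x\ge0$, so $\mathbb E\exp\{Z_{ik}'^2/(3\tau_k^2)\}\le2$. Lemma 4 applies to $Z'_{ik}/(5\tau_k)$. Hence each $\xi'_{ik}$ is, in law, a $C\tau_k$-Lipschitz function of a standard normal. By Lemma 3 and convexity of $\mathcal B$, $F(\xi')$ is, in law, a $C\Sigma$-Lipschitz function of a standard normal vector.

A function of such a vector with Lipschitz constant $l$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2l^2)}$ (Boucheron et al., 2013, Theorem 5.6). With $F_\nu=\mathbb EF(\xi')$, we obtain
$$\mathbb P(|F(\xi')-F_\nu|>x)\le2e^{-cx^2/\Sigma^2}.$$
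Equation (2) gives $\sigma_B^2\ge T$ and $T/K\ge I\ge\kappa^{-q}\ge J^2$. Thus $K\le\Sigma^2$, and (b) follows from (B.4), (B.5) and (B.8).

Lemma 2 gives $0\le F_\nu\le B$. Split according to whether all blocks are accurate, and use Cauchy–Schwarz on the complement:
$$\mathbb E(\mathsf{Reg}_T-F_\nu)^2\le C\Sigma^2+CB^2e^{-cI_\kappa}.$$
Finally, $B^2/\Sigma^2\le KIJ^2\le K\kappa^{-q-1}I_\kappa$. The hypothesis $I_\kappa\ge C\log(K/\kappa)$ makes the last term of the display $O(\Sigma^2)$. This proves (c). □

### B.7 Choice of parameters

*Proof of Theorem 2.* Take $J=1$ and $\gamma=\lceil3+8q\rceil$. Then $\kappa$ depends only on $\varepsilon$, and Theorem 5 applies when $I\ge C\log K$. By (2) and $\alpha\le1/(2q)$,
$$\Sigma^2\le C(vT)^{2/p}(KI)^{-(q-2)/q}K^{(q-2)/(2q)}\le C(vT)^{2/p}.$$
Since $p\le2$, Theorem 5(c) and (1) give the moment bound. The tail bound is Theorem 5(a), because $I(x/B)^{1/\varepsilon}=\rho(x/R_T^\star)^{1/\varepsilon}$. □

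*Upper bounds in Theorem 3.* For (a), put $t=I/\log K$ and take
$$\gamma=19,\qquad J=\max\{1,\lfloor(\log t)/32\rfloor\}.$$
Then $I_\kappa\ge c\sqrt t\log K$, while $\log(K/\kappa)\le\log K+C+\log t$. Theorem 5 applies once $t\ge C$, and gives $\Sigma^2=vT/J^2$.

For (b), take $J=1$ and $\gamma=\lceil3+8q+\log K\rceil$. Then $K^\alpha\le e^4$ and $\kappa^{-1}\le C\log^{14}(eK)$. The assumed bound on $I$ allows Theorem 5(c), which gives the claim. □

## C Proof of the Converse

We use the following consequence of data processing. If $\mathbb P(\mathcal E)\ge1/3$ and $\mathrm{KL}(\mathbb P,\mathbb Q)\le d$, then $d\ge\frac13\log(1/\mathbb Q(\mathcal E))-\log2$. Hence
$$\mathbb Q(\mathcal E)\ge e^{-3d}/8. \tag{C.1}$$
For $d\le L/10$ and $L\ge\log100$, this exceeds $\delta$.

Fix a policy with budget $B$, and use the instances of Appendix A. Let $O=T-N_i$, so that $\mathsf{Reg}_T=\Delta(\theta)O$ under $\mathbb P_\theta$. Markov's inequality and the chain rule for KL divergence give
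$$\mathbb P_0(O\ge T/4)\ge1/3,\qquad\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le2T\theta/K. \tag{C.2}$$

### C.1 The center

*Proof of Theorem 4(a).* Choose $\theta^\star$ with $\Delta(\theta^\star)=32B/T$, and set
$$n=\Big\lceil\sqrt{100T\theta^\star/L}\Big\rceil,\qquad\theta_j=(j/n)^2\theta^\star,\qquad j_0=\lceil\sqrt K\rceil.$$
By (A.1) and $L\le5I$, we have $n\asymp\sqrt{KI/L}$ and $n\ge j_0$. Also $T\theta_1\le L/100$.

For $j\ge2$, adding the Bernoulli and lognormal divergences gives
$$\mathrm{KL}(P_{\theta_{j-1}},P_{\theta_j})\le\frac{(\theta_j-\theta_{j-1})^2}{\theta_j(1-\theta_j)}+\frac{\theta_{j-1}}2\Big(\frac2p\log\frac j{j-1}\Big)^2\le10\theta_1.$$
The corresponding trajectory divergence is at most $L/10$. By (C.2), so is $\mathrm{KL}(\mathbb P_0,\mathbb P_{\theta_{j_0}})$.

Let $W$ be the policy's worst-case excess quantile, and let $o_j$ be the lower median of $O$ under $\mathbb P_{\theta_j}$. Then
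$$\mathbb P_{\theta_j}\big(O>o_j+W/\Delta(\theta_j)\big)\le\delta.$$
Apply (C.1) to the events $\{O\ge o_{j-1}\}$ and $\{O\ge T/4\}$. This gives
$$o_{j-1}\le o_j+\frac W{\Delta(\theta_j)},\qquad\frac T4\le o_{j_0}+\frac W{\Delta(\theta_{j_0})}. \tag{C.3}$$
The budget gives $o_n\le T/16$. Summing (C.3),
$$\frac{3T}{16}\le\frac{WT}{32B}\sum_{j=j_0}^n(n/j)^{2/q}\le C\frac{WT}B\,n\,\Lambda(I/L).$$
In the last step, the sum is $O(n)$ for $q>2$ and at most $n(1+\log(n/j_0))$ for $q=2$. Rearranging proves (a). □

### C.2 The far tail

*Proof of Theorem 4(b).* We follow the two-instance argument of Anonymous (2027). Let $\Delta=xB/T\le c$ with $x\ge32$. Give one arm the constant reward $\Delta/2$ and all others zero. Some zero arm $i$ has $\mathbb EN_i\le4T/(Kx)$, so $N_i\le T/2$ with probability at least $1/3$.

Replace this arm by the law $P_\theta$ of mean $\Delta$. By (A.1), the trajectory divergence is at most $8T\theta/(Kx)=CIx^{1/\varepsilon}$. Take
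$$x=\min\{c(L/I)^\varepsilon,\ cT/B\}.$$
The divergence is then at most $L/10$, and $x\ge32$ under the theorem's hypotheses.

By (C.1), regret on the new instance is at least $xB/4$ with probability greater than $\delta$. Its median is at most $2B$. The excess quantile is therefore at least $xB/8$. □

### C.3 The variance

*Proof of Theorem 4(c).* Let $V$ be the policy's worst-case variance. If a random variable falls in two sets at distance $d$ with probabilities $p_1$ and $p_2$, its variance is at least $p_1p_2d^2$.

Under $\mathbb P_{\theta^\star}$, the budget gives $\mathbb P(O\le T/16)\ge1/2$. Equations (C.1) and (C.2) give $\mathbb P(O\ge T/4)\ge e^{-CI}/8$. Hence $V\ge cB^2e^{-CI}$.

For the second term, use the chain of Appendix C.1 with $\delta=0.01$. Chebyshev's inequality gives $W\le12\sqrt V$. This settles $\varepsilon<1$.

For $\varepsilon=1$, put $\theta^\circ=K\log K/(24T)$. Let $j_1$ be the largest $j\le n$ with $\theta_j\le\theta^\circ$. It exists because $T\theta_1\le(\log100)/100<(2\log2)/24$. Moreover,
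$$\theta_{j_1}\ge\min(\theta^\circ/4,\theta^\star)\ge cK/T.$$
By (C.1) and (C.2), $\mathbb P_{\theta_{j_1}}(O\ge T/4)\ge K^{-1/4}/8$.

If $o_{j_1}<T/8$, then
$$V\ge cK^{-1/4}T^2\Delta(\theta_{j_1})^2\ge cvTK^{3/4},$$
which suffices. Otherwise $j_1<n$, and summing (C.3) from $j_1+1$ to $n$ gives
$$\frac T{16}\le\frac{WT}{32B}\,n\log\frac n{j_1}.$$
Here $(n/j_1)^2\le4\theta^\star/\theta^\circ\le CI/\log K$ and $n\asymp\sqrt{KI}$. Thus $\sqrt V\ge c\sigma_B/\Lambda(I/\log K)$. Averaging the two lower bounds on $V$ proves (c), and with it the lower bounds in Theorem 3. □

## D Proofs of the Corollaries

*Proof of Corollary 1.* For $\varepsilon=1$, orthogonality of martingale differences gives $\mathbb EM_T^2\le vT$. By (1), the standard deviation of $S_T$ is at most $\sqrt{vT}+\sqrt{\operatorname{Var}(\mathsf{Reg}_T)}$. Theorem 3(a) makes the second term $o(\sqrt{vT})$ when $I/\log K\to\infty$. Identical arms give the matching lower bound.

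When $I/\log K\to0$, Theorem 1 gives an instance with $\operatorname{Var}(S_T)\ge B^2e^{-CI}\ge vTK^{1-o(1)}$. □

*Proof of Corollary 2.* The lower bounds are Theorem 4(a) and (b). Monotonicity in $L$ covers $5I\le L\le CI$.

For $L\ge cI$, use the policy of Theorem 2. Its tail bound gives $Q_{1-\delta}\le\min\{T,CB(L/I)^\varepsilon\}$, and its median is nonnegative.

For $L\le cI$ and $\varepsilon<1$, use the same policy. For $L\le cI$ and $\varepsilon=1$, take $\gamma=19$ and $J=\max\{1,\lfloor\log(I/L)/32\rfloor\}$, so that $I_\kappa\ge c\sqrt{IL}$. In both cases, $I_\kappa\ge C(L+\log(K/\kappa))$ once $L/I$ is small enough in terms of $(\varepsilon,K)$.

Theorem 5(b) then places both quantiles within $C\Sigma\sqrt L$ of $F_\nu$. Since $\Sigma\le CB/(\sqrt I\,\Lambda(I/L))$ for fixed $K$, the upper bound follows. □
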